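\documentclass[aps,pre,preprint,groupedaddress]{revtex4-2}

\usepackage{amsmath,amssymb}
\usepackage{bm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Reverse Memory Uncertainty Relation and Learnable Memory in Linear Recurrent Networks with Random Input Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A generic noise-free linear recurrent network with $N$ neurons has memory capacity $N$. Harmonic memory is the part of it that a Hebbian readout recovers. We prove that the expected harmonic memory capacity is at most $N/2+o(N)$, at any noise level, whenever the connection matrix is stable, has operator norm at most one, and is independent of a uniformly random input direction. The constant $1/2$ is optimal, and neither the norm condition nor the independence can be dropped. For the same networks without noise, a fixed number $d$ of gradient steps with bounded learning rates recovers asymptotically less than the fraction $1-1/(ed+1)$ of $N$, while orthogonal networks reach $1-1/(d+1)$. For Gaussian input weights and training schedules chosen independently of them, we obtain bounds valid for all $N$ and $d$. The first fraction then bounds every stable complex-valued network, and the second is the optimal bound for stable real normal networks. The main tool is an inequality for square complex Gaussian matrices with arbitrary correlations, which we prove by counting ranks in a thermal state of bosons.
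\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
A trace of a past input in the state of a dynamical system is useful only if a readout can find it. In reservoir computing, the readout is linear and is the only part that is trained~\cite{Lukosevicius2009}. The memory function $m(k)$ measures how well the best readout recovers the input given $k$ steps earlier, and its sum over $k$ is the memory capacity $MC$~\cite{Jaeger2002,White2004,Dambre2012}. A linear network with $N$ neurons has $MC\leq N$, with equality for generic networks without noise~\cite{Jaeger2002,Ballarin2024}. The best readout, however, requires the inverse of a covariance matrix that is often very ill-conditioned. For these reasons, the value of $MC$ as a means of comparing architectures has been disputed~\cite{Ballarin2024,Ballarin2025}.

Haruna and Nakajima~\cite{Haruna2026} introduced the harmonic memory $h(k)$, which needs no inverse. It is realized by a Hebbian readout, proportional to the correlation between the state and the target. They called the inequality $m(k)\geq h(k)$ the memory uncertainty relation. They found equality for a shift register built from the input weights and, in an annealed approximation at fixed delay, for large random orthogonal networks. This leaves open how much of the capacity a well-designed network can make harmonic. Since the Hebbian readout is the first step of gradient descent, this is the first case of a wider question: can a reservoir be designed so that its memory is learned quickly?

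Answers are known for particular ensembles. Correlation-based and optimal readouts of orthogonal networks were compared in Ref.~\cite{Frady2018}. For a large square matrix with independent entries, the best $d$-step linear method leaves the fraction $1/(d+1)$ of the error~\cite{Honig2001,Paquette2023}. Optimal step sizes for several prescribed spectral densities are also known~\cite{Pedregosa2020}. These calculations do not bound what another connection matrix could achieve.

Here, we prove bounds that are uniform over the connection matrix. The only randomness is that of the input weights. For stable contractive networks, the expected harmonic memory capacity is at most $N/2+o(N)$, and this is optimal. We call this bound the \textit{reverse memory uncertainty relation}. For noise-free networks of this class and bounded learning rates, we also determine, up to the factor $e$, how many gradient steps the best architecture needs to recover a given fraction of $N$ as $N\to\infty$. When the input weights are Gaussian and the training schedule does not depend on them, we obtain bounds at every finite $N$ for all stable complex-valued networks and all stable real normal networks.

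Section~\ref{sec:model} defines the network and the readouts. Section~\ref{sec:results} states the bounds, proves the finite-$N$ ones, and tests them on examples. Section~\ref{sec:conclusion} discusses related work and what remains open. The asymptotic bounds are derived in the appendices.

\section{Model}
\label{sec:model}
We study the linear echo-state network
\begin{equation}
\bm{x}(t+1)=W\bm{x}(t)+s(t+1)\bm{v}+\bm{z}(t),
\end{equation}
with all $N$ neurons connected to the readout. The matrix $W$ is \textit{stable}, meaning that its spectral radius is less than one. The input $s(t)$ is white with mean $0$ and variance $1$. The noise $\bm{z}(t)$ is centered, white, independent of the input, and has covariance $\beta I$. The correlation of the state with $s(t-k)$ and the state covariance are
\begin{equation}
\bm{p}_k=W^k\bm{v},\qquad
C=\sum_{k\geq0}\bm{p}_k\bm{p}_k^*+\beta\sum_{k\geq0}W^kW^{k*},
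\end{equation}
where $*$ denotes the adjoint. The readout $\bm{u}^*\bm{x}(t)$ has the coefficient of determination
\begin{equation}
R_k(\bm{u})=2\operatorname{Re}\bm{u}^*\bm{p}_k-\bm{u}^*C\bm{u}.
\end{equation}
All quantities are real unless we speak of a complex-valued network, in which $W$, $\bm{v}$, and $\bm{u}$ are complex. The memory and harmonic memory functions are
\begin{equation}
m(k)=\max_{\bm{u}}R_k(\bm{u}),\qquad
h(k)=\max_{\sigma}R_k(\sigma\bm{p}_k)=\frac{\|\bm{p}_k\|^4}{\bm{p}_k^*C\bm{p}_k},
\end{equation}
with $h(k)=0$ if $\bm{p}_k=\bm{0}$. We put $MC=\sum_km(k)$ and $HMC=\sum_kh(k)$.

A gradient step replaces $\bm{u}$ by $\bm{u}+\eta(\bm{p}_k-C\bm{u})$. Starting from $\bm{u}=\bm{0}$, one step with the best $\eta$ gives $h(k)$. To describe $d$ steps, let $\bar\mu=\tr C/N$ be the mean variance per neuron, and define
\begin{equation}
h_{d,K}(k)=\max_{|c_1|,\dots,|c_d|\leq K}R_k\Big(\sum_{j=1}^dc_j\bar\mu^{-j}C^{j-1}\bm{p}_k\Big),\qquad
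HMC_{d,K}=\sum_kh_{d,K}(k).
\end{equation}
For suitable $K$, this covers $d$ steps with bounded momentum and learning rates of order $1/\bar\mu$. Any constant learning rate for which the iteration is stable is at most $2/\bar\mu$. The coefficients may be tuned to $W$, $\bm{v}$, and $k$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\|\cdot\|_1$ for the trace norm. Let $(e_k)$ be the standard basis of $\ell^2(\mathbb{Z})$. Define $X$ by $Xe_k=\bm{p}_k$ for $k\geq0$ and $Xe_k=\bm{0}$ otherwise. For $\beta=0$, we have $C=XX^*$ and
\begin{equation}
R_k(\bm{u})=1-\|e_k-X^*\bm{u}\|^2,\qquad MC=\rank X.
\label{eq:res}
\end{equation}
By the Cayley--Hamilton theorem, every sequence $X^*\bm{u}$ satisfies, for $k\geq0$, one linear recurrence of order $N$. Thus the range of $X^*$ lies in an $N$-dimensional space $\V$ that \textit{does not depend on} $\bm{v}$. Writing $\Pi_\V$ for the orthogonal projection onto it, we obtain
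\begin{equation}
m(k)\leq\bar m(k)=\|\Pi_\V e_k\|^2,\qquad \sum_k\bar m(k)=N.
\label{eq:mbar}
\end{equation}

\section{Results}
\label{sec:results}

\subsection{Reverse Memory Uncertainty Relation}
Let $\E$ denote the average over $\bm{v}$. For integers $d\geq1$, we put
\begin{equation}
\theta_d=\left(1+\frac{(d-1)^{d-1}}{d^d}\right)^{-1}<1-\frac{1}{ed+1},
\end{equation}
with $0^0=1$, so that $\theta_1=1/2$.

\medskip
\noindent\textbf{Theorem 1.} \textit{Let $W$ be a real stable matrix with $\|W\|\leq1$, and let $\bm{v}$ be uniform on the unit sphere of $\mathbb{R}^N$ and independent of $W$. The following hold as $N\to\infty$, uniformly in $W$. For all $\beta\geq0$,}
\begin{equation}
\E[HMC]\leq\left(\tfrac12+o(1)\right)N.
\label{eq:main1}
\end{equation}
\textit{For $\beta=0$ and any fixed $d$ and $K$,}
\begin{equation}
\E[HMC_{d,K}]\leq\left(\theta_d+o(1)\right)N.
\label{eq:maind}
\end{equation}

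\medskip
The proof is given in Appendices~\ref{sec:a1}--\ref{sec:a3} and rests on the inequality of the next subsection. If $\beta=0$ and $W$ has distinct eigenvalues, then $MC=N$ almost surely. In this case, Eq.~(\ref{eq:main1}) says that the gaps $m(k)-h(k)$ sum on average to at least $(1/2-o(1))N$. Equation~(\ref{eq:maind}) says that recovering the fraction $1-\epsilon$ of the capacity takes at least $(\epsilon^{-1}-1)/e$ steps. We show in Sec.~\ref{subsec:ex} that $\lceil\epsilon^{-1}\rceil$ steps suffice for suitable orthogonal networks.

\subsection{Polynomial Readouts and an Inequality for Gaussian Matrices}
Suppose that the learning rates and momenta are chosen knowing $W$, $\beta$, and $k$, but not $\bm{v}$. After $d$ steps, the readout is a polynomial of degree at most $2d-1$ in the entries of $\bm{v}$ and their conjugates. This remains true if the gradients are multiplied by arbitrary preconditioning matrices that do not depend on $\bm{v}$. For such readouts, no limit and no bound on the coefficients is needed.

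\medskip
\noindent\textbf{Theorem 2.} \textit{Let $W$ be stable and $\beta\geq0$. For each $k$ in a finite set of delays, let $\bm{u}_k$ be a polynomial of degree at most $2d-1$ in $\bm{v}$ and $\overline{\bm{v}}$. In a complex-valued network with any such $W$ and independent standard complex Gaussian input weights,}
\begin{equation}
\E\sum_kR_k(\bm{u}_k)\leq\theta_dN.
\label{eq:complex}
\end{equation}
\textit{In a real network with normal $W$ and independent standard real Gaussian input weights,}
\begin{equation}
\E\sum_kR_k(\bm{u}_k)\leq\frac{d}{d+1}N.
\label{eq:normal}
\end{equation}

\medskip
Noise can only lower $R_k$ for a given readout, so we may take $\beta=0$.

We first prove Eq.~(\ref{eq:normal}). A real normal matrix splits $\mathbb{R}^N$ into orthogonal invariant subspaces of dimension one or two, and the components of $\bm{v}$ in them are independent. Since $R_k(\bm{u}_k)$ has degree at most $4d$, we may replace the law of each component by any law with the same moments up to that degree. We use Gaussian quadrature with a node at the origin~\cite{Golub2010}.

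For a two-dimensional component, half the squared radius is exponentially distributed. The Gauss--Radau rule with $d$ further nodes reproduces its moments up to order $2d$. Its mass at $0$ is $1/\sum_{j=0}^dL_j(0)^2=1/(d+1)$, where the $L_j$ are the Laguerre polynomials. We keep the angle uniform. For a one-dimensional component, the Gauss--Hermite rule with $2d+1$ nodes is exact up to degree $4d+1$. Its mass at $0$ is $1/\sum_{j=0}^d\binom{2j}{j}4^{-j}\geq1/(d+1)$.

Under the new law, each component of $\bm{v}$ vanishes with probability at least $1/(d+1)$. By Eq.~(\ref{eq:res}), $\sum_kR_k(\bm{u}_k)\leq\rank X$, and this is at most the total dimension of the subspaces whose component does not vanish. Averaging gives Eq.~(\ref{eq:normal}).

For non-normal $W$, the modes are correlated and this argument is unavailable. We replace it by the following result, which assumes nothing about the correlations.

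\medskip
\noindent\textbf{Proposition.} \textit{Let $Y=\sum_{i=1}^rg_iA_i$, where the $A_i$ are arbitrary complex $N\times N$ matrices and the $g_i$ are independent standard complex Gaussians. Let $P$ be an $N\times N$ matrix polynomial of degree at most $2d-1$ in $\bm{g}$ and $\overline{\bm{g}}$. Then $\Phi=PY$ satisfies}
\begin{equation}
|\E\tr\Phi|^2\leq\theta_dN\,\E\|\Phi\|_2^2.
\label{eq:prop}
\end{equation}

\medskip
To prove this, we first average $\Phi$ over the rotations $\bm{g}\mapsto e^{i\phi}\bm{g}$. This keeps $\E\Phi$, does not increase $\E\|\Phi\|_2^2$, and preserves the form $PY$. Hence we may assume that $\Phi$ contains only monomials $\overline{\bm{g}}^a\bm{g}^b$ with multi-indices satisfying $|a|=|b|\leq d$. We expand $\Phi=\sum_{j=0}^d\Phi_j$, where $\Phi_j$ is a combination of the complex Hermite polynomials $H_{ab}$ with $|a|=|b|=j$. These polynomials are orthogonal, with $\E|H_{ab}|^2=a!\,b!$. Differentiation in $\overline{g}_i$ lowers $a_i$ by one and multiplies by $a_i$.

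Fix $0<\rho<1$ and put $\nu=\rho/(1-\rho)$. Consider $r$ bosonic modes with annihilation operators $\psi_i$, scaled so that $[\psi_i,\psi_j^*]=\delta_{ij}/\nu$. Let $\mathcal{H}_l$ be the finite-dimensional space of $l$-particle states. The thermal state gives each occupation-number state in $\mathcal{H}_l$ the weight $w_l=(1-\rho)^r\rho^l$. Thus
\begin{equation}
\sum_{l\geq0}w_l\dim\mathcal{H}_l=1,\qquad
\sum_{l\geq1}w_l\dim\mathcal{H}_{l-1}=\rho.
\label{eq:weights}
\end{equation}
We quantize polynomials by normal ordering, $\overline{\bm{g}}^a\bm{g}^b\mapsto\psi^{*a}\psi^b$~\cite{Cahill1969}. The factorial moments of the geometric distribution show that the thermal average of $\psi^{*a}\psi^b$ is $\delta_{ab}\,a!$, which equals $\E[\overline{\bm{g}}^a\bm{g}^b]$.

The quantization $\hat\Phi$ conserves the particle number. Let $\hat\Phi^{(l)}$ be its block on $\mathbb{C}^N\otimes\mathcal{H}_l$. Then
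\begin{equation}
\sum_lw_l\tr\hat\Phi^{(l)}=\E\tr\Phi.
\label{eq:mean}
\end{equation}
By Wick's rule, $\hat\Phi^*\hat\Phi$ is the quantization of $\sum_c(\nu^{|c|}c!)^{-1}(\overline\partial^c\Phi)^*(\overline\partial^c\Phi)$, where $c$ runs over multi-indices and $\overline\partial$ is the derivative in $\overline{\bm{g}}$. We have $\E|\overline\partial^cH_{ab}|^2/c!=\binom{a}{c}\E|H_{ab}|^2$ and $1+1/\nu=1/\rho$. Therefore,
\begin{equation}
\sum_lw_l\|\hat\Phi^{(l)}\|_2^2=\sum_{j=0}^d\rho^{-j}\,\E\|\Phi_j\|_2^2.
\label{eq:norm}
\end{equation}

Now we use that $Y$ contains no conjugate variable. Annihilation operators stand on the right, so $\hat\Phi=\hat P\sum_iA_i\otimes\psi_i$. Hence $\hat\Phi^{(l)}$ factors through $\mathbb{C}^N\otimes\mathcal{H}_{l-1}$, and its rank is at most $N\dim\mathcal{H}_{l-1}$. For $l=0$ it vanishes. Any matrix $B$ satisfies $|\tr B|\leq\sqrt{\rank B}\,\|B\|_2$. The Cauchy--Schwarz inequality and Eqs.~(\ref{eq:weights})--(\ref{eq:norm}) then give
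\begin{equation}
|\E\tr\Phi|^2\leq\rho N\sum_{j=0}^d\rho^{-j}\,\E\|\Phi_j\|_2^2.
\label{eq:thermal}
\end{equation}

Put $t=|\E\tr\Phi|^2/N$, $f_0=\|\E\Phi\|_2^2$, and $f_1=\sum_{j\geq1}\E\|\Phi_j\|_2^2$. Equation~(\ref{eq:thermal}) implies $f_1\geq\rho^{d-1}t-\rho^df_0$, and we also have $f_0\geq t$. It follows that
\begin{equation}
\E\|\Phi\|_2^2=f_0+f_1\geq(1-\rho^d)f_0+\rho^{d-1}t\geq\left[1+\rho^{d-1}(1-\rho)\right]t.
\end{equation}
Taking $\rho=1-1/d$, or $\rho\to0$ when $d=1$, proves Eq.~(\ref{eq:prop}).

We use the proposition in the following form. Let $Y:\ell^2(\mathbb{Z})\to\mathbb{C}^N$ be linear in $\bm{g}$, with the range of $Y^*$ in a fixed $N$-dimensional space $\V$. Let $\mathsf{U}:\ell^2(\mathbb{Z})\to\mathbb{C}^N$ be a polynomial of degree at most $2d-1$. Restricting $Y^*\mathsf{U}$ to $\V$ keeps its trace and does not increase its norm. Applying Eq.~(\ref{eq:prop}) to the adjoint of this restriction, we get
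\begin{equation}
\E\left[2\operatorname{Re}\tr(Y^*\mathsf{U})-\|Y^*\mathsf{U}\|_2^2\right]\leq\theta_dN.
\label{eq:gain}
\end{equation}
With $Y=X$, $\mathsf{U}e_k=\bm{u}_k$ for the chosen delays, and $\mathsf{U}e_k=\bm{0}$ otherwise, this is Eq.~(\ref{eq:complex}).

If $\mathsf{U}$ is homogeneous of degree $2d-1$, we may also take $\bm{g}$ uniform on the unit sphere of $\mathbb{C}^r$. Equations~(\ref{eq:prop}) and (\ref{eq:gain}) then hold with $\theta_d$ replaced by $(1+d/r)^d\theta_d$. Indeed, the Gaussian radial moments $M_j=\E\|\bm{g}\|^{2j}=r(r+1)\cdots(r+j-1)$ satisfy $M_{2d}/M_d^2\leq(1+d/r)^d$.

The proposition is false for real Gaussians. Multiplication by a Gaussian quaternion is a $4\times4$ matrix with $Y^\T Y=\|\bm{g}\|^2I$, and $P=Y^\T$ gives $2/3$ in place of $\theta_1=1/2$. Theorem 1 therefore needs the dynamics. We show in Appendix~\ref{sec:a1} that a contractive network with long memory separates positive from negative frequencies, so that real input weights act like complex ones.

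\subsection{Examples}
\label{subsec:ex}
All examples have $\beta=0$.

First, we show that the constants in Eqs.~(\ref{eq:main1}) and (\ref{eq:normal}) are optimal. Let $W=\sqrt\alpha\,Q$, where $0<\alpha<1$ and $Q$ is orthogonal with distinct eigenvalues $\lambda_i$. This includes the cycle reservoir~\cite{Rodan2011} and, almost surely, the random orthogonal network~\cite{White2004}. Let $\bm{v}$ be standard Gaussian, with coordinates $\hat v_i$ in an orthonormal eigenbasis of $Q$. In this basis,
\begin{equation}
(1-\alpha)C_{ij}=\hat v_i\overline{\hat v_j}\,\frac{1-\alpha}{1-\alpha\lambda_i\overline{\lambda_j}}\to\delta_{ij}|\hat v_i|^2\qquad(\alpha\to1).
\end{equation}
All but at most two of the $|\hat v_i|^2$ are exponential with mean $1$. The polynomial $q=(d+1)^{-1}\sum_{j=0}^dL_j$ is proportional to the Laguerre polynomial $L_d^{(1)}$, so it has $d$ positive zeros $\xi_j$. It satisfies $q(0)=1$ and $\int_0^\infty q(t)^2e^{-t}dt=1/(d+1)$.

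Gradient descent with the learning rates $(1-\alpha)/\xi_j$ gives $\sum_kR_k=\tr[I-q((1-\alpha)C)^2]$. Since $\|(1-\alpha)C\|\leq\|\bm{v}\|^2$, dominated convergence yields, for fixed $d$,
\begin{equation}
\lim_{\alpha\to1}\E\sum_kR_k=\frac{d}{d+1}N+\mathcal{O}(1).
\label{eq:attain}
\end{equation}
The error term vanishes if $Q$ has no real eigenvalue. Moreover, $(1-\alpha)\bar\mu=\|\bm{v}\|^2/N\to1$, so these readouts are allowed in $h_{d,K}$ with probability tending to one, for some $K$ depending only on $d$. Both $h$ and $h_{d,K}$ are unchanged when $\bm{v}$ is rescaled. Thus the fraction $d/(d+1)$ is attained in the setting of Theorem 1, when $\alpha$ tends to one sufficiently fast.

Second, we consider the distributed shift register, whose matrix $W$ is built from $\bm{v}$. It has $\|W\|<1$ and $HMC=N$~\cite{Haruna2026}. Thus Eq.~(\ref{eq:main1}) requires the independence of $W$ and $\bm{v}$.

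Third, we consider a chain that amplifies its first link. For a fixed orthonormal basis $(\bm{b}_i)$, let $W\bm{b}_1=A\bm{b}_2$, $W\bm{b}_i=\bm{b}_{i+1}$ for $2\leq i<N$, and $W\bm{b}_N=\bm{0}$. As $A\to\infty$, we have $\bm{p}_0/A\to\bm{0}$ and $\bm{p}_k/A\to(\bm{b}_1^\T\bm{v})\bm{b}_{k+1}$ for $1\leq k<N$. Hence $h(k)\to1$ almost surely for these $N-1$ delays, and the norm condition cannot be dropped either.

Fourth, we consider networks with $\|W\|^2\leq\alpha$ for a fixed $\alpha<1$, with $\bm{v}$ as in Theorem 1. Equation~(\ref{eq:tail}) below, with $\epsilon=N^{-5}$, gives $\E[HMC]=\mathcal{O}(\ln N)$. Generic networks of this kind have the same capacity $MC=N$ as those in the first example.

\section{Concluding Remarks}
\label{sec:conclusion}
Classical lower bounds for gradient methods exhibit one hard quadratic problem~\cite{Nemirovsky1983}, and average-case analyses fix one ensemble~\cite{Honig2001,Paquette2023,Pedregosa2020}. Recent work on the covariance spectra of recurrent networks likewise treats a specific ensemble~\cite{Zavatone2026}. In Theorems 1 and 2, the designer picks the most favorable connection matrix in a class, and the problem remains hard. The proposition explains why. It implies that every square centered complex Gaussian matrix of the form $Y=\sum_ig_iA_i$ satisfies $\E\tr q(Y^*Y)^2\geq(1-\theta_d)N$ for all real polynomials $q$ of degree $d$ with $q(0)=1$. Thus no choice of correlations makes such a matrix well conditioned for polynomial methods.

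The examples bear on the criticism of the memory capacity in Refs.~\cite{Ballarin2024,Ballarin2025}. Among stable contractive networks with random input weights and $MC=N$, the harmonic capacity ranges from $\mathcal{O}(\ln N)$ to about $N/2$. To exceed one half, a network must amplify some state or have input weights adapted to its connections. The latter complements recent work on optimizing the input weights~\cite{Cui2026}.

Several questions remain open. For non-normal networks and $d\geq2$, we have only located the optimal constant between $d/(d+1)$ and $\theta_d$. Equation~(\ref{eq:maind}) assumes $\beta=0$ and bounded coefficients, so it does not cover unrestricted conjugate gradients. Real non-normal networks with $\|W\|>1$, such as Gaussian networks scaled to a spectral radius near one, are covered by neither theorem. We have not treated nonlinear networks.

In summary, we have complemented the memory uncertainty relation with a sharp bound in the opposite direction. In a stable contractive linear network with random input weights, asymptotically at most half of the maximal capacity $N$ is harmonic on average, and orthogonal networks near the stability boundary attain this limit.

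\appendix

\section{Equivalence of real and complex input weights}
\label{sec:a1}
In all appendices, $W$ is real and stable with $\|W\|\leq1$, and $\beta=0$. By scale invariance, we may take $\bm{v}$ to be standard Gaussian in $\mathbb{R}^N$. Let $\bm{g}$ be standard complex Gaussian in $\mathbb{C}^N$. The sequence $\gamma_k=\|W^k\|_2^2$ is nonincreasing, with $\gamma_0=N$.

Let $1\leq n\leq\infty$ and $T$ satisfy $\sum_{k<n}\gamma_k\leq NT$. Define $Y(\bm{x})e_k=T^{-1/2}W^k\bm{x}$ for $0\leq k<n$, and $Y(\bm{x})e_k=\bm{0}$ otherwise. Put $H(\bm{x})=Y(\bm{x})^*Y(\bm{x})$. Then $\E\tr H(\bm{v})=\E\tr H(\bm{g})\leq N$. Truncating the sequences in $\V$ shows that the range of $Y(\bm{x})^*$ lies in a fixed $N$-dimensional space, which we again call $\V$. The $o(N)$ terms below are uniform in $W$, $n$, and $T$.

\medskip
\noindent\textbf{Lemma 1.} \textit{Let $f\geq0$ be smooth and compactly supported on $[0,\infty)$, with $f(0)=0$. Put $f_k(\bm{x})=\langle e_k,f(H(\bm{x}))e_k\rangle$. Then}
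\begin{equation}
\E\sum_k\left|f_k(\bm{v})-\E f_k(\bm{g})\right|=o(N).
\label{eq:lem1}
\end{equation}

\medskip
In this proof, the constants implied by $\lesssim$ may depend on $f$. Only $0\leq k<n$ contribute to the sum. We use $\sum_k|\langle e_k,Be_k\rangle|\leq\|B\|_1$ together with
\begin{equation}
\|f(Y^*Y)-f(Y'^*Y')\|_1\lesssim\min\left\{\rank(Y-Y'),\ \|Y-Y'\|_2(\|Y\|_2+\|Y'\|_2)\right\}.
\label{eq:pert}
\end{equation}
To see this, write $f(t)=\tilde f(1/(1+t))$ with $\tilde f\in C_c^\infty(\mathbb{R})$. By Fourier inversion and Duhamel's formula, $\tilde f$ is Lipschitz in the trace norm on self-adjoint operators. The difference of $(I+Y^*Y)^{-1}$ and $(I+Y'^*Y')^{-1}$ has norm at most one, rank at most $2\rank(Y-Y')$, and trace norm at most $\|Y^*Y-Y'^*Y'\|_1$. This gives Eq.~(\ref{eq:pert}).

First, we remove the long delays. Fix $L\geq1$, and suppose that $n'=\lceil LT\rceil<n$. Then $\gamma_{n'}\leq N/L$. Hence $W^{n'}$ is the sum of a matrix of rank at most $L^{-1/3}N$ and a matrix of norm at most $L^{-1/3}$. The columns of $Y$ with $k\geq n'$ form $W^{n'}$ times a shifted and truncated copy of $Y$. By Eq.~(\ref{eq:pert}), deleting them changes the left-hand side of Eq.~(\ref{eq:lem1}) by $\mathcal{O}(L^{-1/3}N)$. Since $L$ is arbitrary, we may assume $n\leq LT+1$ with $L$ fixed. If $T<N^{3/4}$, then $n=o(N)$ and the claim is trivial. We therefore assume $T\geq N^{3/4}$.

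Second, we show that $Y$ nearly conserves frequency. By Egerv\'ary's dilation theorem~\cite{Egervary1954}, there is a real orthogonal matrix $U$ on $\mathbb{R}^{(n+1)N}\supset\mathbb{R}^N$ such that $P_0U^\ell\bm{x}=W^\ell\bm{x}$ for $\bm{x}\in\mathbb{R}^N$ and $0\leq\ell\leq n$. Here $P_0$ is the orthogonal projection onto $\mathbb{R}^N$. We extend $Y$ by $Y(\bm{x})=Y(P_0\bm{x})$ and regard its columns as vectors in $\mathbb{C}^{(n+1)N}$. Let $\bm{\xi}$ and $\bm{\zeta}$ be standard real and complex Gaussian vectors of dimension $(n+1)N$, so that we can take $\bm{v}=P_0\bm{\xi}$ and $\bm{g}=P_0\bm{\zeta}$.

The linear maps $\bm{x}\mapsto Y(\bm{x})$ with Hilbert--Schmidt values form a Hilbert space, with squared norm $\E\|Y(\bm{\xi})\|_2^2=\E\|Y(\bm{\zeta})\|_2^2$. Let $\mathsf{S}e_k=e_{k+1}$. Three commuting unitary operators on this space send $Y(\bm{x})$ to $Y(\bm{x})\mathsf{S}$, $UY(\bm{x})$, and $Y(U\bm{x})$, respectively. Let $\varpi$ be their joint spectral measure in the vector $Y$, written in terms of angles $(\omega_0,\omega_1,\omega_2)$. Its mass is at most $N$.

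The inner product of $Y(\bm{x})\mathsf{S}^\ell$ with either $U^\ell Y(\bm{x})$ or $Y(U^\ell\bm{x})$ is $T^{-1}\sum_{\ell\leq k<n}\gamma_k$. Hence
\begin{equation}
\int\left|1-e^{i\ell(\omega_0-\omega_j)}\right|^2d\varpi\leq\frac{2\ell N}{T}\qquad(j=1,2).
\end{equation}
We average this over $1\leq\ell\leq\ell_0=\lceil TN^{-1/4}\rceil$. The averaged integrand is bounded below by a positive constant when the circular distance of the two angles exceeds $1/\ell_0$. Thus the set where $\omega_1$ or $\omega_2$ is farther than $1/\ell_0$ from $\omega_0$ has mass $\mathcal{O}(N^{3/4})$.

Third, we split the circle into bands. Put $B=\lceil TN^{-1/2}\rceil$ and $\Delta=\pi/B$. Cut the circle at the points $\pm(\omega_*+b\Delta)$, $0\leq b<B$, where $0<\omega_*<\Delta$. Averaged over $\omega_*$, the mass of the set where $\omega_0$ is within $1/\ell_0$ of a cut is $\mathcal{O}(N/(\ell_0\Delta))=\mathcal{O}(N^{3/4})$. We fix an $\omega_*$ that obeys this bound and for which no cut is an eigenangle of $U$.

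For each resulting arc $b$, let $E_b$ and $\Pi_b$ be the spectral projections of $U$ and $\mathsf{S}$, and put $Y_b(\bm{x})=E_bY(E_b\bm{x})\Pi_b$. The squared norm of $Y-\sum_bY_b$ is the mass of the set where the three angles are not in one arc, which is $\mathcal{O}(N^{3/4})$. Since $\sum_bY_b$ is block diagonal, Eq.~(\ref{eq:pert}) allows us to replace $f_k$ in Eq.~(\ref{eq:lem1}) by
\begin{equation}
\sum_bf_{b,k},\qquad f_{b,k}(\bm{x})=\langle e_k,f(Y_b(\bm{x})^*Y_b(\bm{x}))e_k\rangle .
\end{equation}
Note that $\|\Pi_be_k\|^2\leq\Delta$ and $n\Delta\lesssim L\sqrt N$.

The two arcs containing $0$ and $\pi$ are negligible. Let $\Pi_{[0,n)}$ project onto the delays $0\leq k<n$. Since $f(t)\lesssim\sqrt t$,
\begin{equation}
\sum_kf_{b,k}(\bm{x})\lesssim\|Y_b(\bm{x})\|_1\leq\|Y(E_b\bm{x})\|_2\,\|\Pi_{[0,n)}\Pi_b\|_2 .
\end{equation}
The expectation of the right-hand side is at most $\sqrt{Nn\Delta}=o(N)$ for both $\bm{\xi}$ and $\bm{\zeta}$.

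Finally, for arcs $b$ and $b'$ in the upper half circle, $E_bE_{b'}^\T=0$, because $E_{b'}^\T$ is the spectral projection of the conjugate arc. Thus the vectors $E_b\bm{\xi}$ for these arcs are independent and have the same laws as the $E_b\bm{\zeta}$. The same holds in the lower half circle. In particular, $\E f_{b,k}(\bm{\xi})=\E f_{b,k}(\bm{\zeta})$. We have $0\leq f_{b,k}\lesssim\Delta$, and $\sum_{b,k}\E f_{b,k}\lesssim N$ since $f(t)\lesssim t$. For either half circle, independence gives
\begin{equation}
\sum_{0\leq k<n}\E\Big|\sum_b\big(f_{b,k}(\bm{\xi})-\E f_{b,k}(\bm{\xi})\big)\Big|
\lesssim\sum_{0\leq k<n}\Big(\Delta\sum_b\E f_{b,k}\Big)^{1/2}\lesssim\sqrt{Nn\Delta}=o(N).
\end{equation}
This proves Lemma 1.

\section{Derivation of Eq.~(\ref{eq:maind})}
\label{sec:a2}
We keep the notation of Appendix~\ref{sec:a1} and put $\varphi_c(t)=\sum_{j=1}^dc_jt^j$.

\medskip
\noindent\textbf{Lemma 2.} \textit{For fixed $d$ and $K$,}
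\begin{equation}
\E\sum_k\max_{|c_j|\leq K}\left\langle e_k,(2\varphi_c-\varphi_c^2)(H(\bm{v}))e_k\right\rangle\leq\theta_dN+o(N).
\label{eq:lem2}
\end{equation}

\medskip
First, we pass to complex input weights and nonrandom coefficients. Fix $A>1$ and a smooth compactly supported function $0\leq\chi\leq1$ that equals $1$ on $[0,A]$. Then
\begin{equation}
2\varphi_c-\varphi_c^2\leq\left(2\chi\varphi_c-\chi^2\varphi_c^2\right)+(1-\chi).
\end{equation}
The expected number of eigenvalues of $H$ above $A$ is at most $N/A$. The first bracket is a linear combination, with bounded coefficients, of the functions $t^j\chi$ and $t^j\chi^2$ with $1\leq j\leq2d$. Lemma 1 applies to each of them. Hence the left-hand side of Eq.~(\ref{eq:lem2}) is at most $\mathcal{G}+N/A+o(N)$, where
\begin{equation}
\mathcal{G}=\sum_k\max_{|c_j|\leq K}\E\left\langle e_k,(2\chi\varphi_c-\chi^2\varphi_c^2)(H(\bm{g}))e_k\right\rangle .
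\end{equation}
Let $D_j$ be the nonrandom diagonal operator whose $k$th entry is the maximizing $c_j$. Define
\begin{equation}
\Phi=\sum_{j=1}^dH(\bm{g})^jD_j,\qquad F=\Pi_\V-\Phi,\qquad F'=\Pi_\V-\chi(H(\bm{g}))\Phi .
\end{equation}
These operators take values in $\V$. We have $\mathcal{G}=N-\E\|F'\|_2^2$ and $\E\rank(F-F')\leq N/A$. We may assume $\E\|F'\|_2^2\leq N$, since otherwise $\mathcal{G}<0$.

Second, we deal with the cutoff $\chi$, which is not a polynomial. Fix $r$, take independent copies $\bm{g}_1,\dots,\bm{g}_r$ of $\bm{g}$, and put $\bm{g}(\bm{y})=\sum_iy_i\bm{g}_i$ for unit vectors $\bm{y}\in\mathbb{C}^r$. Each $\bm{g}(\bm{y})$ has the law of $\bm{g}$. We write $F(\bm{y})$ for the value of $F$ at $\bm{g}(\bm{y})$, and similarly for the other operators.

The polynomials of degree at most $2d$ on the unit sphere form a finite-dimensional space. Thus there are points $\bm{y}_1,\dots,\bm{y}_J$ and scalar interpolation coefficients $\lambda_i(\bm{y})$ such that
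\begin{equation}
F(\bm{y})=\sum_{i=1}^J\lambda_i(\bm{y})F(\bm{y}_i),\qquad\sum_i|\lambda_i(\bm{y})|\leq\Lambda,
\end{equation}
where $J$ and $\Lambda$ depend only on $r$ and $d$.

Fix $M>0$. Let $\Pi$ project onto the orthogonal complement in $\V$ of all left singular vectors of the $F(\bm{y}_i)$ with singular value above $M$. This projection does not depend on $\bm{y}$, and $\|\Pi F(\bm{y})\|\leq\Lambda M$ for every $\bm{y}$. A perturbation of rank $j$ shifts the ordered singular values by at most $j$ places. Consequently,
\begin{align}
\E\rank\Pi&\geq N-J\left(M^{-2}+A^{-1}\right)N,\label{eq:b1}\\
\E\|\Pi F(\bm{y})\|_2^2&\leq\E\|F'\|_2^2+\Lambda^2M^2N/A.\label{eq:b2}
\end{align}

Now condition on $\bm{g}_1,\dots,\bm{g}_r$ and take $\bm{y}$ uniform on the sphere. The operator $Y\Pi$ is linear in $\bm{y}$, and $\Pi\Phi=(Y\Pi)^*\mathsf{U}$ with
\begin{equation}
\mathsf{U}=\sum_{j=1}^d\|\bm{y}\|^{2(d-j)}(YY^*)^{j-1}YD_j .
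\end{equation}
This is homogeneous of degree $2d-1$. The spherical version of Eq.~(\ref{eq:gain}) yields
\begin{equation}
\E\|\Pi F(\bm{y})\|_2^2\geq\E\rank\Pi-(1+d/r)^d\theta_dN.
\label{eq:b3}
\end{equation}
Combining Eqs.~(\ref{eq:b1}), (\ref{eq:b2}), and (\ref{eq:b3}), we find
\begin{equation}
\frac{\mathcal{G}}{N}\leq\left(1+\frac dr\right)^d\theta_d+\frac{J}{M^2}+\frac{J+\Lambda^2M^2}{A}.
\end{equation}
Choosing $r$, then $M$, and then $A$ large proves Lemma 2.

To obtain Eq.~(\ref{eq:maind}), we use the Carbery--Wright inequality~\cite{Carbery2001}. If $Z\geq0$ is a nonzero polynomial of degree $j$ in a Gaussian vector, then for $\delta>0$,
\begin{equation}
\Pr(Z<\delta\,\E Z)\lesssim j\delta^{1/j},
\label{eq:cw}
\end{equation}
with an absolute implied constant. Take $n=\infty$ and $T=\sum_k\gamma_k/N=\E\bar\mu$, and fix $0<\delta<1$. On the event $\bar\mu\geq\delta T$, the quantity $HMC_{d,K}$ is at most the sum in Eq.~(\ref{eq:lem2}) with $K$ replaced by $K\delta^{-d}$. That sum is always nonnegative. The complementary event has probability $\mathcal{O}(\sqrt\delta)$, and $HMC_{d,K}\leq N$ on it. Letting $N\to\infty$ and then $\delta\to0$ gives Eq.~(\ref{eq:maind}).

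\section{Derivation of Eq.~(\ref{eq:main1})}
\label{sec:a3}
Noise lowers $h(k)$, so it is enough to treat $\beta=0$. The learning rate that realizes $h(k)$ is not bounded. We show that the delays at which it is large contribute little, and then apply Lemma 2. Implied constants in this appendix are absolute.

Put $Z_k=\bm{p}_k^\T C\bm{p}_k=\sum_j(\bm{p}_j^\T\bm{p}_k)^2$ and $\Gamma_{j,l}=\tr(W^{j\T}W^l)$. For fixed $k$, put $S_j=W^{j\T}W^k+W^{k\T}W^j$. Then
\begin{equation}
\E(\bm{p}_j^\T\bm{p}_k)^2=\Gamma_{j,k}^2+\tfrac12\|S_j\|_2^2 .
\end{equation}
Let $V_k=\E Z_k$ be the sum of these terms over all $j\geq0$, and let $V_k^-$ be the sum over $j\leq k$. Define $\tilde h(k)=\gamma_k^2/V_k$, with $\tilde h(k)=0$ if $\gamma_k=0$.

We have $\E\|\bm{p}_k\|^4\leq3\gamma_k^2$. On the event $Z_k<\delta V_k$, we use Eqs.~(\ref{eq:mbar}) and (\ref{eq:cw}). For any nonrandom set $\mathcal{I}$ of delays and any $\delta>0$, this gives
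\begin{equation}
\E\sum_{k\in\mathcal{I}}h(k)\lesssim\delta^{-1}\sum_{k\in\mathcal{I}}\tilde h(k)+\delta^{1/4}N.
\label{eq:anneal}
\end{equation}

We need three lower bounds on $V_k$. First, expanding the products shows that
\begin{equation}
2W^{k\T}W^k=W^{i\T}S_{k-i}+S_{k-i}W^i-W^{i\T}S_{k-2i}W^i\qquad(0\leq i\leq k/2).
\end{equation}
For a symmetric matrix $P$, it follows that
\begin{equation}
2|\tr(PW^{k\T}W^k)|\leq\|W^iP\|_2\left(2\|S_{k-i}\|_2+\|S_{k-2i}\|_2\right).
\end{equation}
For $k\geq2$, we sum over $k/4\leq i\leq k/2$ and apply the Cauchy--Schwarz inequality:
\begin{equation}
\left[\tr(PW^{k\T}W^k)\right]^2\lesssim\frac{V_k^-}{k^2}\sum_{k/4\leq i\leq k/2}\|W^iP\|_2^2 .
\end{equation}
We take $P=I$ and $P=I-W^aW^{a\T}$, where $a\geq1$. In the second case, $0\leq P\leq I$, so $\|W^iP\|_2^2\leq\gamma_i-\gamma_{i+a}$. These differences sum to at most $aN$. We obtain
\begin{equation}
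\gamma_k^2\lesssim\frac{\gamma_{\lceil k/4\rceil}}{k}V_k^-,\qquad
(\gamma_k-\gamma_{k+a})^2\lesssim\frac{aN}{k^2}V_k^- .
\label{eq:past}
\end{equation}

Second, we have $\tr(W^{i\T}S_jW^b)=\Gamma_{i+j,k+b}+\Gamma_{i+k,j+b}$. Using this twice with $i=k-j$ gives
\begin{equation}
\gamma_{k+b}=\Gamma_{k+2b,k}+\tr(W^{(k-j)\T}S_{j+b}W^b)-\tr(W^{(k-j)\T}S_jW^{2b}).
\end{equation}
For $0\leq j,b<a\leq k$, this implies
\begin{equation}
\gamma_{k+a}\leq|\Gamma_{k+2b,k}|+\sqrt{\gamma_{k-a}}\left(\|S_{j+b}\|_2+\|S_j\|_2\right).
\end{equation}
Averaging over $j$ and $b$ yields $\gamma_{k+a}^2\lesssim(1+\gamma_{k-a})V_k/a$. Together with Eq.~(\ref{eq:past}), we get
\begin{equation}
\tilde h(k)\lesssim\frac{aN}{k^2}+\frac{1+\gamma_{k-a}}{a}\qquad(1\leq a\leq k,\ k\geq2).
\label{eq:window}
\end{equation}

Third, let $G=W^{k\T}W^k$ and $\mathcal{T}(B)=W^\T BW^\T$. Then
\begin{equation}
\tfrac12\|S_{k+l}\|_2^2=\|W^{l\T}G\|_2^2+\langle G,\mathcal{T}^lG\rangle,
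\end{equation}
with the Hilbert--Schmidt inner product. Put $B=\sum_{l\geq0}\mathcal{T}^lG$. The last terms sum to $\langle B-\mathcal{T}B,B\rangle$, which is nonnegative because $\mathcal{T}$ is a contraction. For $j=k+l$, we also have $\|W^{l\T}G\|_2\geq\|W^{j\T}W^j\|_2\geq\|W^{2j}\|_2$. Hence
\begin{equation}
V_k\geq\sum_{j\geq k}\gamma_{2j}\geq\frac12\sum_{j\geq2k}\gamma_j .
\label{eq:future}
\end{equation}

Now let $0<\epsilon<1/2$, and let $n$ be the first index with $\gamma_n\leq\epsilon N$. We divide the delays into four ranges.

\textit{Delays $k\geq4n$.} Put $l=\lceil k/4\rceil\geq n$. Since $\sum_{j\geq0}\min(\gamma_j,\gamma_l)\leq8l\gamma_l+\sum_{j\geq8l}\gamma_j$, Eqs.~(\ref{eq:past}) and (\ref{eq:future}) give
\begin{equation}
\tilde h(k)\lesssim\frac{\gamma_l^2}{\sum_{j\geq0}\min(\gamma_j,\gamma_l)}
\end{equation}
whenever $\gamma_l>0$. Group the indices $l\geq n$ according to $2^{-i-1}\epsilon N<\gamma_l\leq2^{-i}\epsilon N$, where $i\geq0$. In the $i$th group, the denominator is at least the size of the group times $2^{-i-1}\epsilon N$. The group therefore contributes $\mathcal{O}(2^{-i}\epsilon N)$, and $\sum_{k\geq4n}\tilde h(k)\lesssim\epsilon N$. By Eq.~(\ref{eq:anneal}) with $\delta=\epsilon^{4/5}$, these delays contribute $\mathcal{O}(\epsilon^{1/5}N)$ to $\E[HMC]$. In particular, for all $N$ and $\epsilon$,
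\begin{equation}
\E[HMC]\leq4n+\mathcal{O}(\epsilon^{1/5}N).
\label{eq:tail}
\end{equation}
This settles the case $n\leq\sqrt N$. From now on, $\epsilon$ is fixed, $N$ is large, and $n>\sqrt N$.

\textit{Delays $n\leq k<4n$.} Put $a=\lceil\sqrt\epsilon\,n\rceil$. For $k<n+a$, Eq.~(\ref{eq:past}) gives $\tilde h(k)\lesssim N/n$. For $k\geq n+a$, Eq.~(\ref{eq:window}) gives $\tilde h(k)\lesssim\sqrt\epsilon N/n$. The sum of $\tilde h(k)$ over this range is thus $\mathcal{O}(\sqrt\epsilon N)$.

\textit{Delays $k<\epsilon^2n$.} Equation~(\ref{eq:future}) gives $V_k\geq\epsilon Nn/4$, so the sum of $\tilde h(k)$ is $\mathcal{O}(\epsilon N)$. By Eq.~(\ref{eq:anneal}) with $\delta=\epsilon^{2/5}$, this range and the previous one contribute $\mathcal{O}(\epsilon^{1/10}N)$ to $\E[HMC]$.

\textit{Delays $\epsilon^2n\leq k<n$.} Let $Z_k'=\sum_{j<n}(\bm{p}_j^\T\bm{p}_k)^2\leq Z_k$. We use the operator $H$ of Appendix~\ref{sec:a1} with this $n$ and $T=n$. Then
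\begin{equation}
h(k)\leq\frac{\|\bm{p}_k\|^4}{Z_k'}=\left\langle e_k,(2cH-c^2H^2)e_k\right\rangle,\qquad c=\frac{n\|\bm{p}_k\|^2}{Z_k'}.
\end{equation}
By Eq.~(\ref{eq:past}), $\E Z_k'\geq V_k^-\gtrsim\epsilon^4nN$. By Eq.~(\ref{eq:cw}), we have $Z_k'\geq\epsilon\E Z_k'$ and $\|\bm{p}_k\|^2\leq\|\bm{v}\|^2\leq2N$, except on an event of probability $\mathcal{O}(\epsilon^{1/4})+o(1)$. Outside this event, $c\leq K$ with $K=\mathcal{O}(\epsilon^{-5})$. On it, we use $h(k)\leq\bar m(k)$. By Lemma 2 with $d=1$, this range contributes at most $N/2+\mathcal{O}(\epsilon^{1/4}N)+o(N)$.

Adding the four ranges, we obtain
\begin{equation}
\E[HMC]\leq\frac N2+\mathcal{O}(\epsilon^{1/10}N)+o(N),
\end{equation}
uniformly in $W$. Letting $N\to\infty$ and then $\epsilon\to0$ proves Eq.~(\ref{eq:main1}).

\end{document}
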